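\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Matching Relative Bounds for All Eigenvalues\\ of Covariance and Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine every eigenvalue of an empirical covariance or Gram matrix up to constant factors, by an explicit formula in the population eigenvalues. The covariance, the dimension and the sample size are arbitrary, and no logarithmic factors are lost. When the whitened coordinates are independent and sub-gaussian, the formula holds down to the last nonzero eigenvalue and comes with a sharp small-ball estimate. This extends the Rudelson--Vershynin theorem from the smallest singular value of an isotropic matrix to all singular values and all covariances. For dependent coordinates satisfying the Hanson--Wright inequality, the formula holds for all but a bounded number of the smallest eigenvalues.
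\end{abstract}

\section{Introduction}

The accuracy of least squares, the stability of interpolation and the speed of iterative solvers all depend on the small eigenvalues of a data matrix. Let $X\in\R^{n\times d}$ have i.i.d.\ mean-zero rows with covariance $\Sigma$, let $\hat\Sigma:=\frac1nX^\top X$, and write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\Sigma$. We ask how large the $i$'th largest eigenvalue $\lambda_i(\hat\Sigma)$ is, with no restriction on $\Sigma$, $n$, $d$ or $i$. The answer is
\begin{equation}\label{eq:goal}
c\,\gamma_i\le\lambda_i(\hat\Sigma)\le C\,\gamma_i ,
\end{equation}
where $c,C>0$ depend only on a concentration constant of the whitened data, and
\begin{equation}\label{eq:gamma}
\gamma_i:=\frac1n\min\left\{(n-i+1)\lambda_i+\sum_{j>i}\lambda_j\ ,\ \ \min_{i\le m\le d}\left[\frac{(n+m-2i+1)^2}{\sum_{j\le i}\lambda_j^{-1}}+\sum_{j>m}\lambda_j\right]\right\}.
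\end{equation}
If the whitened coordinates are independent and sub-gaussian, then \eqref{eq:goal} holds for all $i\le\min(n,\rank\Sigma)$ simultaneously, with probability at least $0.99-Ce^{-cn}$.

Our starting point is the work of \citet{bs24a}, who use a rectangular form of Ostrowski's theorem to turn isotropic estimates into relative ones. For $d\ll n$ this gives $\lambda_i(\hat\Sigma)\approx\lambda_i$. In the other regimes the two sides of their bounds can be far apart. For $d\gg n$ they place $\lambda_i(\hat\Sigma)$ between roughly $\frac dn\lambda_{i+d-n}$ and $\frac dn\lambda_i$. When $\lambda_j=j^{-2}$ and $d\to\infty$, these endpoints tend to $0$ and $\infty$. For $d=n$ they place $\lambda_n(\hat\Sigma)$ between roughly $\lambda_n/n^2$ and $\lambda_n$. When $\lambda_j=2^{-j}$ neither endpoint is correct, since \eqref{eq:gamma} gives $\lambda_n/n$.

Neither uniform nor asymptotic bounds close these gaps. Estimates in terms of effective ranks \citep{kl17,bllt20,bs24b} lead to the order $\lambda_i+\frac1n\sum_{j>i}\lambda_j$ when $i$ is a small fraction of $n$, or when the tail of the spectrum has effective rank much larger than $n$. They do not see the harmonic sum in \eqref{eq:gamma}, through which the larger population eigenvalues push $\lambda_i(\hat\Sigma)$ down. Local Marchenko--Pastur laws \citep{ky17,fmpw26,mm26} are more precise than \eqref{eq:goal} where they apply, but they are formulated for comparable $n$ and $d$ and for regular parts of the spectrum, away from zero.

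The closest results concern small singular values. For $\Sigma=I_d$, \citet{rv08,rv09} proved the optimal lower tail of the smallest singular value. Intermediate singular values were studied by \citet{sz91} for Gaussian matrices, and by \citet{wei17}, \citet{ng18} and \citet{pf26} more generally. \citet{yang17} treats the smallest singular value in the presence of a well-conditioned deterministic factor with comparable dimensions. For a factor with arbitrary singular values, \citet{lp26} recently bounded the smallest singular value of a square matrix from below at the scale $(\tr\Sigma^{-1})^{-1/2}$; see also \citet{syy26}. This corresponds to the case $i=d=n$ of \eqref{eq:goal}. Some of these works allow heavier tails than we do. We are not aware of an earlier formula covering all $\Sigma,n,d,i$, even for Gaussian data.

The proof is self-contained apart from standard inequalities. It rests on one estimate for a regularized inverse in a fixed direction. This estimate costs no logarithmic factor, and so remains useful when only a bounded number of eigenvalues lie below the regularization level.

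\subsection{Reduction to Isotropic Sections}

We work in two settings, of which the second is a special case of the first.

\begin{assumption}\label{a1}
$X=Z\Sigma^{1/2}$ with $\Sigma\succeq0$, and the rows of $Z\in\R^{n\times d}$ are independent copies of a vector $z$ with $\E z=0$ and $\E zz^\top=I_d$. For some $K\ge1$, all symmetric $B$ and all $t>0$,
\begin{equation}\label{eq:hw}
\P\left(|z^\top Bz-\tr B|>t\right)\le2\exp\left(-\frac1K\min\left(\frac{t^2}{\norm{B}_F^2},\frac t{\norm B}\right)\right).
\end{equation}
\end{assumption}

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds, and the coordinates of $z$ are independent.
\end{assumption}

Taking $B$ of rank one shows that $z$ is sub-gaussian. Conversely, \eqref{eq:hw} holds for independent sub-gaussian coordinates \citep{rv13}. It also holds for vectors with the convex concentration property, such as isotropic Lipschitz images of a Gaussian vector \citep{ad15}.

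An $n\times m$ \emph{section} of $Z$ is a matrix $W=ZU$, where $U\in\R^{d\times m}$ is deterministic and has orthonormal columns. Its rows again satisfy Assumption~\ref{a1}, with the same $K$. We will reduce \eqref{eq:goal} to statements about sections spanned by eigenvectors of $\Sigma$. These eigenvectors are arbitrary, so the columns of a section are in general dependent, even under Assumption~\ref{a2}.

\begin{remark}
Sub-gaussianity of $z$ alone is not enough. Let $z$ be $0$ or $\mathcal N(0,2I_d)$ with equal probabilities, and let $d\ge n$. Then about half of the first $n$ eigenvalues of $\hat\Sigma$ vanish.
\end{remark}

\subsection{Setting and Preliminaries}

The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. The norm $\norm\cdot$ is the Euclidean or operator norm, $\smin(W)$ is the $\min(n,m)$'th singular value of $W\in\R^{n\times m}$, and $g$ is a standard Gaussian vector. We use four standard facts, in which $W$ is an $n\times m$ section.

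\begin{enumerate}
\item[(F1)] For unit $y\in\R^n$, $\P\big(|\,\|W^\top y\|^2-m|>t\big)\le2\exp(-c\min(t^2/m,t))$. The diagonal terms of this quadratic form are controlled by \eqref{eq:hw}, and the others by decoupling and Gaussian comparison \citep[Sections 6.1--6.2]{v18}.
\item[(F2)] With probability at least $1-2e^{-c\max(n,m)}$,
\[
\norm W\le C\sqrt{\max(n,m)},\qquad \smin(W)\ge\tfrac34\sqrt{\max(n,m)}-C\sqrt{\min(n,m)} .
\]
For $n\ge m$ this is \citet[Theorem 4.6.1]{v18}. For $m\ge n$ it follows from (F1) and a $\frac14$-net.
\item[(F3)] Let $\mathcal T$ be a fixed set of unit vectors whose width $\E\sup_{v\in\mathcal T}|\ip{g,v}|$ is at most $c\sqrt n$. Then $\inf_{v\in\mathcal T}\norm{Wv}\ge\sqrt n/2$ with probability at least $1-2e^{-cn}$ \citep{lmpv17}.
\item[(F4)] Let $0\preceq B\preceq I$ and $a\in\mathbb N$. If $\tr B=a$ (respectively $\le a$), then $B$ is a convex combination of orthogonal projections of rank $a$ (respectively $\le a$) onto subspaces of its range.
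\end{enumerate}

It is convenient to rewrite \eqref{eq:gamma} as a fixed point. Fix $i\le\min(n,\rank\Sigma)$ and put
\[
k:=n-i+1,\qquad \beta:=\sum_{j\le i}\frac1{\lambda_j},\qquad \ell(x):=k+\sum_{j>i}\min\left(1,\frac{\lambda_j}x\right).
\]
Let $s$ be the largest $x\in(0,\lambda_i]$ with $\beta x\le\ell(x)$, and set
\begin{equation}\label{eq:h}
\ell:=\ell(s),\qquad h_i:=\max\left(k,\ \lfloor\ell-k\rfloor+1\right).
\end{equation}
Thus $s=\lambda_i$ or $\beta s=\ell$. Also $h_i\ge n-i+1$ and $\ell/2\le h_i\le\ell$.

\begin{lemma}\label{lem:fix}
$n\gamma_i\le s\ell\le2n\gamma_i$.
\end{lemma}
\begin{proof}
The function $x\ell(x)=\min_{m\ge i}\big[(k+m-i)x+\sum_{j>m}\lambda_j\big]$ is increasing. Hence $s\ell\le\lambda_i\ell(\lambda_i)$, which is the first term in \eqref{eq:gamma}. Since $\beta s^2\le s\ell$, for every $m\ge i$ we also have
\[
s\ell\le(k+m-i)s+\sum_{j>m}\lambda_j\le\frac{s\ell}2+\frac{(k+m-i)^2}{2\beta}+\sum_{j>m}\lambda_j .
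\]
This proves the second inequality. The first is clear if $s=\lambda_i$. Otherwise let $m:=\#\{j:\lambda_j\ge s\}$. Then $k+m-i\le\ell=\beta s$, and so $n\gamma_i\le(k+m-i)s+\sum_{j>m}\lambda_j=s\ell$.
\end{proof}

\section{Main Results}

Our basic tool says that, in a fixed direction, the matrix $W^\top W$ inside a regularized inverse can be replaced by a multiple of the identity.

\begin{proposition}\label{prop:res}
Under Assumption~\ref{a1}, let $W$ be an $n\times m$ section. Fix $A\succeq0$, $F>0$ and $u\in\R^m$. Put $N:=F+F\tr(A+FI)^{-1}$, and suppose that $\Delta:=N-n>0$. Then with probability at least $1-Ce^{-c\Delta}$,
\[
u^\top\left(A+W^\top W+\frac{F\Delta}NI\right)^{-1}u\ \asymp\ u^\top(A+FI)^{-1}u .
\]
\end{proposition}

The proof adds the rows one at a time while lowering the regularizer. This scheme comes from the barrier method \citep{bss12,sv13}, and \citet{cm24} used a martingale of this kind for ridge regression. The choice of regularizer made here keeps the errors summable even when $\Delta$ is a constant. From Proposition~\ref{prop:res} we derive one statement for upper bounds and one for lower bounds. All three proofs are in Appendix~\ref{app}.

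\begin{proposition}\label{prop:up}
Under Assumption~\ref{a1}, let $W=ZU$ be an $n\times m$ section, let $\Lambda\succ0$ be a fixed $m\times m$ matrix, and let $L\ge C(|n-m|+1)$.
\begin{enumerate}
\item Let $\Sigma'\succeq0$ satisfy $\Sigma'U=0$, and let $\tau>0$ satisfy $16\,\tau\tr\Lambda^{-1}\le L^2$. The value $m=0$ is allowed. With probability at least $1-e^{-L}$,
\[
Z\Sigma'Z^\top\preceq C\left(L\norm{\Sigma'}+\tr\Sigma'\right)\left(I+\tau^{-1}W\Lambda W^\top\right).
\]
\item Let $0\preceq B\preceq\Lambda^{-1}$ be nonzero, and suppose that $L\le\min(n,\tr B/\norm B)$. With probability at least $1-Ce^{-cL}$, at least $cL$ of the $m$ eigenvalues of $\Lambda^{1/2}W^\top W\Lambda^{1/2}$ are at most $CL^2/\tr B$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:low}
Let $W$ be an $n\times m$ section and $h:=|n-m|+1$. Let $s>0$, and let $\Lambda$ be a fixed matrix with $\Lambda\succeq sI$ and $\tr\Lambda^{-1}\le h/s$.
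\begin{enumerate}
\item Under Assumption~\ref{a1}, $\ \P\big(\smin(W\Lambda^{1/2})\le c\sqrt{sh}\big)\le Ce^{-ch}$.
\item Under Assumption~\ref{a2}, $\ \P\big(\smin(W\Lambda^{1/2})\le\epsilon\sqrt{sh}\big)\le(C\epsilon)^h+Ce^{-c\max(n,m)}$ for all $\epsilon>0$.
\end{enumerate}
\end{proposition}

We can now state and prove the main theorem.

\begin{theorem}[All Eigenvalues, Arbitrary Covariance]\label{thm:main}
Let $i\le\min(n,\rank\Sigma)$, and let $\gamma_i$ and $h_i\ge n-i+1$ be given by \eqref{eq:gamma} and \eqref{eq:h}.
\begin{enumerate}
\item Under Assumption~\ref{a1}, for all $t\ge C$,
\[
\P\left(\lambda_i(\hat\Sigma)\ge t^2\gamma_i\right)\le e^{-cth_i}\qquad\text{and}\qquad\P\left(\lambda_i(\hat\Sigma)\le c\gamma_i\right)\le Ce^{-ch_i}.
\]
\item Under Assumption~\ref{a2}, for all $\epsilon>0$,
\[
\P\left(\lambda_i(\hat\Sigma)\le\epsilon^2\gamma_i\right)\le(C\epsilon)^{h_i}+Ce^{-cn}.
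\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu:=n\lambda_i(\hat\Sigma)=\lambda_i(Z\Sigma Z^\top)$ and $h:=h_i$. By Lemma~\ref{lem:fix}, $n\gamma_i\asymp s\ell\asymp sh$. For $m\le\rank\Sigma$, let $U_m$ consist of the top $m$ eigenvectors of $\Sigma$, and put $\Lambda_m:=\diag(\lambda_1,\dots,\lambda_m)$, $\Sigma_m:=U_m\Lambda_mU_m^\top$ and $G_m:=Z\Sigma_mZ^\top$.

\medskip\noindent\emph{Upper bound.} It suffices to show that for $L\ge C\ell$,
\begin{equation}\label{eq:upgoal}
\P\left(\mu>CsL^2/\ell\right)\le Ce^{-cL}.
\end{equation}
Whenever Proposition~\ref{prop:up}(1) applies to $U_m$, $\Lambda_m$ and $\Sigma'=\Sigma-\Sigma_m$, it gives (with $\lambda_{d+1}:=0$)
\begin{equation}\label{eq:split}
\mu\le\lambda_i(G_m)+C\Big(L\lambda_{m+1}+\sum_{j>m}\lambda_j\Big)\Big(1+\frac{\lambda_i(G_m)}\tau\Big).
\end{equation}

Suppose first that $L\ge\beta\lambda_i$. Take $m=i-1$ and $\tau$ sufficiently small. Then $|n-m|=k\le\ell$, $\lambda_i(G_m)=0$ and $\sum_{j\ge i}\lambda_j\le\lambda_i\ell$, so \eqref{eq:split} gives $\mu\le CL\lambda_i$. Moreover $\lambda_i\le sL/\ell$. This is clear if $s=\lambda_i$, and otherwise $\lambda_i\le L/\beta=sL/\ell$. Thus \eqref{eq:upgoal} holds.

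Suppose now that $L<\beta\lambda_i$. Then $L\le n$, $s<\lambda_i$ and $\beta=\ell/s$. Take $m:=\#\{j:\lambda_j\ge s\}$. By the definition of $\ell$,
\[
|n-m|+1\le k+m-i\le\ell,\qquad\tr\Lambda_m^{-1}\le2\beta,\qquad\lambda_{m+1}\le s,\qquad\sum_{j>m}\lambda_j\le s\ell .
\]
Apply Proposition~\ref{prop:up}(2) with $B=\diag(\lambda_1^{-1},\dots,\lambda_i^{-1},0,\dots,0)$. It provides $cL\ge m-i+1$ small eigenvalues, so $\lambda_i(G_m)\le CL^2/\beta$. Then \eqref{eq:split} with $\tau=L^2/(32\beta)$ gives $\mu\le CL^2/\beta+CLs\le CsL^2/\ell$.

\medskip\noindent\emph{Lower bounds.} If $h=k$, use $\mu\ge\lambda_i(G_i)=\smin(ZU_i\Lambda_i^{1/2})^2$. We have $\Lambda_i\succeq sI$ and $\tr\Lambda_i^{-1}=\beta\le2h/s$. Both lower bounds therefore follow from Proposition~\ref{prop:low}, with $s/2$ in place of $s$.

If $h>k$, let $a:=h-1\le\ell-k$. Start from the matrix with eigenvalues $\min(1,\lambda_j/s)$ on the eigenvectors $j>i$, and scale it down to have trace $a$. By (F4),
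\[
\Sigma\succeq\sum_\nu\pi_\nu\left(\Sigma_i+s\Pi_\nu\right),
\]
where $\pi$ is a probability vector and the $\Pi_\nu$ are projections of rank $a$ with $\Pi_\nu U_i=0$. Let $Z'$ consist of the first $i$ rows of $Z$. By interlacing and concavity of the smallest eigenvalue,
\[
\mu\ge\lambda_{\min}(Z'\Sigma Z'^\top)\ge\sum_\nu\pi_\nu\mu_\nu,\qquad\mu_\nu:=\lambda_{\min}\left(Z'(\Sigma_i+s\Pi_\nu)Z'^\top\right).
\]
If $\mu\le x$, the indices $\nu$ with $\mu_\nu\le2x$ have $\pi$-mass at least $\frac12$. Hence $\P(\mu\le x)\le2\max_\nu\P(\mu_\nu\le2x)$.

The matrix $\Sigma_i+s\Pi_\nu$ has rank $m=i+a\ge n$. Its nonzero eigenvalues are at least $s$, and their reciprocals sum to $\beta+a/s\le3h/s$. Since $|i-m|+1=h$, Proposition~\ref{prop:low} applies to $\mu_\nu$, with $i$ rows and with $s/3$ in place of $s$. This proves both lower bounds.
\end{proof}

Since $h_i\ge n-i+1$, the failure probabilities can be summed over $i$. Let $\delta\in(0,\frac12)$. Under Assumption~\ref{a2}, with probability at least $1-\delta-Ce^{-cn}$,
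\[
c\,\delta^2\,\gamma_i\le\lambda_i(\hat\Sigma)\le C\log^2(1/\delta)\,\gamma_i\qquad\text{for all }i\le\min(n,\rank\Sigma).
\]
Under Assumption~\ref{a1} alone, with probability at least $1-\delta$, the bound \eqref{eq:goal} holds for all such $i$ that satisfy $i\le n-C\log(1/\delta)$.

The small-ball exponent cannot be increased in general. For Gaussian data with $\rank\Sigma=i$ we have $h_i=n-i+1$, and the probability has exact order $\epsilon^{n-i+1}$ as $\epsilon\to0$. The term $e^{-cn}$ is needed for random signs, where two columns may coincide. We do not claim that the dependence on $t$ in the upper tail is optimal.

\subsection{Low-Dimensional Case $(d\le n)$}

Taking $i=d$ in Theorem~\ref{thm:main} shows that two numbers govern the smallest eigenvalue.

\begin{theorem}[Low-Dimensional, Smallest Eigenvalue]\label{thm:lowdim}
Under Assumption~\ref{a2}, let $d\le n$, let $\Sigma$ be invertible, and put $k=n-d+1$. Then
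\[
\gamma_d=\frac1n\min\left(k\lambda_d,\ \frac{k^2}{\tr\Sigma^{-1}}\right),
\]
and for $\epsilon>0$ and $t\ge C$ we have $\epsilon^2\gamma_d\le\lambda_d(\hat\Sigma)\le t^2\gamma_d$ with probability at least $1-(C\epsilon)^k-e^{-ctk}-Ce^{-cn}$.
\end{theorem}

For $\Sigma=I_d$, the lower bound is the theorem of \citet{rv09}. For general $\Sigma$, combining their theorem with Ostrowski's gives the lower bound $\lambda_dk^2/n^2$ of \citet{bs24a}. Theorem~\ref{thm:lowdim} improves this by a factor of up to $n/k$, and shows that no further improvement is possible.

\subsection{High-Dimensional Case $(d\ge n)$}

Taking $i=n$ in Theorem~\ref{thm:main} determines the smallest eigenvalue of the Gram matrix $XX^\top$, and together with $i=1$ its condition number. The theorem also tells us exactly when an empirical eigenvalue has the same order as its population counterpart. The criterion is valid for all $n$ and $d$.

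\begin{theorem}[Criterion for Relative Accuracy]\label{thm:crit}
Let $i\le\min(n,\rank\Sigma)$ and $\varrho_i:=\frac1n\big(n-i+1+\sum_{j>i}\lambda_j/\lambda_i\big)$. Under Assumption~\ref{a1}, with probability at least $1-Ce^{-cn\varrho_i}$,
\[
c\,\varrho_i\min(1,\varrho_i)\le\frac{\lambda_i(\hat\Sigma)}{\lambda_i}\le C\varrho_i .
\]
The same bounds hold deterministically for $\gamma_i/\lambda_i$. In particular, $\gamma_i$ has the order of $\lambda_i$ if and only if $\varrho_i$ has order one.
\end{theorem}
\begin{proof}
We have $\ell\ge\ell(\lambda_i)=n\varrho_i$, and therefore $s\ge\min(\lambda_i,n\varrho_i/\beta)$. By Lemma~\ref{lem:fix} and \eqref{eq:gamma},
\begin{equation}\label{eq:crit}
\tfrac12\varrho_i\min(\lambda_i,\,n\varrho_i/\beta)\le\gamma_i\le\varrho_i\lambda_i .
\end{equation}
Now use $\beta\le n/\lambda_i$, $h_i\ge n\varrho_i/2$ and Theorem~\ref{thm:main}.
\end{proof}

Here are two examples with $d\ge2n$, in which the constants also depend on the decay exponent. If $\lambda_j=j^{-a}$ with $a>1$, then $\varrho_i\asymp1$. All $n$ nonzero eigenvalues then satisfy $\lambda_i(\hat\Sigma)\asymp\lambda_i$ with probability at least $1-Ce^{-cn}$, even for dependent coordinates. If $\lambda_j=\exp(-j^b)$ with $0<b\le1$, then $\beta\lambda_i$ and $\sum_{j>i}\lambda_j/\lambda_i$ both have order $i^{1-b}$, and \eqref{eq:crit} gives
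\[
\gamma_i\asymp\lambda_i\cdot\frac{n-i+1+i^{1-b}}n .
\]
In this case the last empirical eigenvalue underestimates $\lambda_n$ by a factor of order $n^b$.

\subsection{Square and Nearly Square Matrices $(d\approx n)$}

For $\Sigma=I_d$ we have $\ell=n+d-2i+1$ and $s=\min(1,\ell/i)$, so
\[
\gamma_i\asymp\frac{(n+d-2i+1)^2}{n(n+d)},\qquad h_i=\max(n,d)-i+1 .
\]
This is the known profile of the intermediate singular values \citep{sz91,wei17}. For $i=d=n$ and any invertible $\Sigma$, we get $\gamma_n=1/(n\tr\Sigma^{-1})$, the scale found by \citet{lp26}.

A matrix can also be nearly square in effect when $d$ is much larger than $n$. Let $\lambda_1=\dots=\lambda_n=1$, and let the remaining eigenvalues be at most $1/n$, with sum $\vartheta$. Then $s\ge k/n$ and $s\ell=(2k-1)s+\vartheta$. Together with the choice $m=n$ in \eqref{eq:gamma}, this gives $\gamma_i\asymp(k/n)^2+\vartheta/n$. For $1/n\le\vartheta\le n$, the tail thus lifts about $\sqrt{n\vartheta}$ of the smallest eigenvalues to a common order, and leaves the order of the others unchanged.

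\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:res}}

We may assume that $u\ne0$ and that $\Delta$ exceeds a large constant. Let $w_1,\dots,w_n$ be the rows of $W$, and put
\[
S_j:=\sum_{j'\le j}w_{j'}w_{j'}^\top,\qquad N_j:=N-j,\qquad f_j(\phi):=\phi+\phi\tr(A+S_j+\phi I)^{-1}.
\]
Each $f_j$ is strictly increasing on $(0,\infty)$. Starting from $\phi_0=F$, we construct $\phi_j$ with $f_j(\phi_j)=N_j$, and we follow $q_j:=u^\top(A+S_j+\phi_jI)^{-1}u$.

\medskip\noindent\emph{One step.} Condition on $w_1,\dots,w_j$ and write $\phi=\phi_j$, $q=q_j$, $w=w_{j+1}$. Let $M:=(A+S_j+\phi I)^{-1}$ and $T:=\phi M$, so that $0\preceq T\preceq I$ and $\phi+\tr T=N_j$. Put $D:=\phi+\tr(T-T^2)$ and
\[
\xi:=\frac{\phi+w^\top(T-T^2)w}D,\qquad\zeta:=\frac{\phi+w^\top Tw}{N_j},\qquad\chi:=\frac{\phi\,(u^\top Mw)^2}q .
\]
Then $\E\xi=1$ and $\E\chi=\theta:=u^\top MTu/q\in[0,1]$. By \eqref{eq:hw}, $\xi$ and $\chi$ have bounded sub-exponential norms. Since $\norm T_F^2\le N_j$, we also have $\P(|\zeta-1|>x)\le2e^{-cN_jx^2}$ for $x\le1$. Therefore
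\begin{equation}\label{eq:Y}
Y_j:=\frac{1+\xi+\chi}{N_j}+\min\left(1,(\zeta-1)^2\right)\qquad\text{satisfies}\qquad\E e^{cN_jY_j}\le2 .
\end{equation}
If $Y_j$ exceeds a small constant $c_0$, we stop the construction. Suppose that $Y_j\le c_0$.

Replace $\phi$ by $\phi_\eta:=e^{-\eta}\phi$ with $\eta\in[0,1]$, and denote the resulting quantities by $M_\eta,T_\eta,D_\eta$. The eigenvalues of $T_\eta$ have the form $1/(1+be^\eta)$ with $b\ge0$. Hence $T_\eta$ and $T_\eta-T_\eta^2$ are within factors $e^{\pm\eta}$ of their values at $\eta=0$, in the semidefinite order. Also $\frac d{d\eta}f_j(\phi_\eta)=-D_\eta$. The Sherman--Morrison formula now gives
\begin{align*}
f_{j+1}(\phi_\eta)-N_{j+1}&=f_j(\phi_\eta)-N_j+\frac{\phi_\eta+w^\top(T_\eta-T_\eta^2)w}{\phi_\eta+w^\top T_\eta w}\\
&=D\left[-\eta\,(1+O(\eta))+\frac\xi{\zeta N_j}(1+O(\eta))\right].
\end{align*}
This is positive at $\eta=0$ and negative at $\eta=2\xi/(\zeta N_j)$. Its zero defines $\phi_{j+1}:=\phi_\eta$, and satisfies
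\[
\eta=\xi/N_j+O(Y_j^{3/2}).
\]
Next, $M_\eta=M^{1/2}(I+\eta T+O(\eta^2))M^{1/2}$. It follows that
\[
u^\top M_\eta u=q\left(1+\theta\eta+O(\eta^2)\right),\qquad\sqrt\phi\,\big|u^\top(M_\eta-M)w\big|\le C\eta\sqrt{q\,w^\top Tw}\le C\eta\sqrt{qN_j}.
\]
A second application of the Sherman--Morrison formula yields
\[
q_{j+1}=u^\top M_\eta u-\frac{\phi_\eta(u^\top M_\eta w)^2}{\phi_\eta+w^\top T_\eta w}=q\left(1+\theta\eta-\frac\chi{N_j}+O(Y_j^{3/2})\right).
\]
We have shown that
\begin{equation}\label{eq:incr}
\log\frac{q_{j+1}}{q_j}=\frac{\theta\xi-\chi}{N_j}+O(Y_j^{3/2}),\qquad\log\frac{\phi_{j+1}/N_{j+1}}{\phi_j/N_j}=\frac{1-\xi}{N_j}+O(Y_j^{3/2}).
\end{equation}

\medskip\noindent\emph{Summing the steps.} All terms after the stopping step are set to zero. For $0\le j<n$, the numbers $N_j$ run through $\Delta+n,\dots,\Delta+1$. By \eqref{eq:Y}, the construction is stopped with probability at most $\sum_j2e^{-cN_j}\le Ce^{-c\Delta}$.

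Let $\rho:=c\Delta$ with $c$ small. Each main term in \eqref{eq:incr} is a martingale difference whose conditional moment generating function at $\pm\rho$ is at most $\exp(C\rho^2/N_j^2)$. Since $\sum_jN_j^{-2}\le1/\Delta$, both martingales end in $[-1,1]$ with probability at least $1-4e^{-c\Delta}$.

For the error terms put $V_j:=Y_j^{3/2}\mathbf 1\{Y_j\le c_0\}\le Y_j$. Conditionally on the past,
\[
\E e^{\rho V_j}\le1+\rho\,\E\big[Y_j^{3/2}e^{\rho Y_j}\big]\le\exp\big(C\rho N_j^{-3/2}\big).
\]
Since $\sum_jN_j^{-3/2}\le2/\sqrt\Delta$, we get $\P(\sum_jV_j>1)\le e^{-c\Delta}$.

Outside these events, $q_n\asymp q_0$ and $\phi_n\asymp F\Delta/N$. Changing $\phi_n$ by a constant factor changes $q_n$ by at most that factor, which completes the proof. \qed

\subsection{Auxiliary Lemmas for Propositions~\ref{prop:up} and~\ref{prop:low}}

The first lemma passes from fixed directions to operator norms. The idea of reducing effective rank to rank by convexity appears in \citet{cnw16}.

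\begin{lemma}\label{lem:transfer}
Let $Q\succeq0$ be a random matrix and $L\ge1$. Suppose that $\P(u^\top Qu>CL')\le Ce^{-cL'}$ for every unit $u$ and every $L'\ge L$. Then for any fixed $B\succeq0$, each of the inequalities
\[
\|B^{1/2}QB^{1/2}\|\le C'\left(L\norm B+\tr B\right),\qquad\tr(BQ)\le C'L\tr B
\]
holds with probability at least $1-e^{-L}$, where $C'$ depends only on $c$ and $C$.
\end{lemma}
\begin{proof}
Integrating the tail gives $\E\exp(c\,u^\top Qu)\le e^{CL}$. If $\Pi$ is a projection of rank at most $\lceil L\rceil$, a $\frac14$-net with at most $9^{\lceil L\rceil}$ points gives $\E\exp(c\|Q^{1/2}\Pi Q^{1/2}\|)\le e^{CL}$. By (F4), $B/(\norm B+\tr B/L)$ is a convex combination of such projections. The first claim now follows from Jensen's and Markov's inequalities. So does the second, because $B/\tr B$ is a convex combination of projections of rank one.
\end{proof}

For an $n\times m$ section $W$, let $P_L$ be the spectral projection of $W^\top W$ for the interval $[0,L^2/n]$, and let
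\[
R_L:=\Big(I+\frac n{L^2}W^\top W\Big)^{-1}.
\]
Note that $P_L\preceq2R_L$, and that $R_L$ increases with $L$.

\begin{lemma}\label{lem:bottom}
Under Assumption~\ref{a1}, fix $B\succeq0$.
\begin{enumerate}
\item If $L\ge\max(1,2|n-m|)$, then with probability at least $1-2e^{-L}$,
\[
\|B^{1/2}R_LB^{1/2}\|\le\frac Cn\left(L\norm B+\tr B\right)\qquad\text{and}\qquad\tr R_L\le\frac{CLm}n .
\]
\item If $C(|n-m|+1)\le L\le n$, then $\tr(BP_L)\ge c\frac Ln\tr B$ with probability at least $1-Ce^{-cL}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\max(1,2|n-m|)\le L\le n$, and apply Proposition~\ref{prop:res} with $A=0$ and $F=L$. Then $\Delta=L+m-n\asymp L$ and $N\asymp n$. Hence for each unit $u$, with probability at least $1-Ce^{-cL}$,
\begin{equation}\label{eq:iso}
c_1L/n\le u^\top R_Lu\le C_1L/n .
\end{equation}
For $L>n$ the upper bound is trivial. Since $R_L\preceq R_{L'}$ for $L'\ge L$, Lemma~\ref{lem:transfer} applies to $Q=nR_L$ and gives part 1.

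For part 2, let $\kappa:=4C_1/c_1$. Comparing eigenvalues shows that $R_{L/\kappa}\preceq P_L+2\kappa^{-2}R_L$. By \eqref{eq:iso} at $L/\kappa$ and at $L$, we get $u^\top P_Lu\ge c_1L/(2\kappa n)$ with probability at least $1-Ce^{-cL}$. By Markov's inequality, with probability at least $1-2Ce^{-cL}$, the vectors of a fixed eigenbasis of $B$ for which this fails carry at most half of $\tr B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}

\emph{Part 1.} Let $\Pi:=I-UU^\top$ and $Q:=\Pi Z^\top(I+\tau^{-1}W\Lambda W^\top)^{-1}Z\Pi$. For a unit vector $u$ with $U^\top u=0$, the formula for the value of ridge regression reads
\[
u^\top Qu=\min_{v\in\R^m}\left(\norm{Zu+Wv}^2+\tau v^\top\Lambda^{-1}v\right).
\]
Consider the section $W':=Z[U,u]$ and the matrix $A:=\tau\Lambda^{-1}\oplus0$. Let $\mathbf e$ be the last coordinate vector of $\R^{m+1}$. For every $\phi>0$,
\[
u^\top Qu\le\min_{\ip{v,\mathbf e}=1}v^\top(A+W'^\top W'+\phi I)v=\frac1{\mathbf e^\top(A+W'^\top W'+\phi I)^{-1}\mathbf e}.
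\]
Apply Proposition~\ref{prop:res} with any $F\ge L$. We have $\mathbf e^\top(A+FI)^{-1}\mathbf e=1/F$ and
\[
\Delta\ge F+m-n-\tau\tr\Lambda^{-1}/F\ge F/2 .
\]
Thus $\P(u^\top Qu>CF)\le Ce^{-cF}$. Lemma~\ref{lem:transfer} gives $\|\Sigma'^{1/2}Q\Sigma'^{1/2}\|\le C(L\norm{\Sigma'}+\tr\Sigma')$, which is equivalent to the claim.

\medskip\noindent\emph{Part 2.} Here $m\le2n$ and $L\norm B\le\tr B$. By Lemma~\ref{lem:bottom}, with probability at least $1-Ce^{-cL}$, the matrix $P_LBP_L$ has rank at most $CL$, norm at most $C\tr B/n$, and trace at least $cL\tr B/n$. It then has at least $cL$ eigenvalues larger than $c\tr B/n$. On the span of the corresponding eigenvectors,
\[
\norm{Wv}^2\le\frac{L^2}n\norm v^2\le\frac{CL^2}{\tr B}\,v^\top Bv\le\frac{CL^2}{\tr B}\,v^\top\Lambda^{-1}v .
\]
Substitute $v=\Lambda^{1/2}x$ and apply the Courant--Fischer theorem. \qed

\subsection{Proof of Proposition~\ref{prop:low}}

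We may assume that $\max(n,m)$ exceeds a large constant and that $\epsilon\le1$. In Steps 1--5 we also assume that $h\le c_0n$, where $c_0$ is a small constant chosen last. In particular, $n/2\le m\le2n$. Steps 1--3 adapt the ``invertibility via distance'' method of \citet{rv09} so that only rows are ever removed.

\medskip\noindent\emph{Step 1: almost-null vectors are spread out.} We claim that there is a constant $\kappa>0$ and an event $\Omega$ of probability at least $1-Ce^{-cn}$, on which every unit $y$ with $\|W^\top y\|\le\sqrt n/4$ has $\norm y_1>\kappa^2\sqrt n$.

A unit vector with $\norm y_1\le\kappa^2\sqrt n$ has at most $\kappa n$ coordinates of size above $\kappa/\sqrt n$, and its other coordinates have Euclidean norm at most $\kappa$. So the set of such vectors has a $4\kappa$-net of size at most $\exp(C\kappa n\log(1/\kappa))$. For small $\kappa$, (F1) shows that all net points satisfy $\|W^\top y\|\ge\sqrt n/2$ with the required probability. The bound $\norm W\le C\sqrt n$ from (F2) then proves the claim.

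\medskip\noindent\emph{Step 2: selecting rows.} Let $\mathcal E$ be the event that $\smin(W\Lambda^{1/2})\le\epsilon\sqrt{sh}$, and put $k':=n-\min(n,m)+1\le h$. On $\mathcal E$ there is a subspace $\mathcal Y\subset\R^n$ of dimension $k'$ with
\begin{equation}\label{eq:subspace}
\|\Lambda^{1/2}W^\top y\|\le\epsilon\sqrt{sh}\,\norm y\qquad\text{for all }y\in\mathcal Y .
\end{equation}
Since $\Lambda\succeq sI$, on $\mathcal E\cap\Omega$ all unit $y\in\mathcal Y$ satisfy $\norm y_1>\kappa^2\sqrt n$. Fix such an outcome.

Let $p$ be an integer with $C_0k'\le p\le C_0h$, where $C_0$ is a large integer constant. Let $\delta_1,\dots,\delta_n$ be independent Bernoulli variables with mean $\pi:=p/(4n)$. By symmetrization and contraction, with independent signs $\varepsilon_j$ and the orthogonal projection $\Pi_{\mathcal Y}$ onto $\mathcal Y$,
\[
\E\sup_{y\in\mathcal Y,\,\norm y=1}\Big|\sum_j(\delta_j-\pi)|y_j|\Big|\le4\,\E\big\|\Pi_{\mathcal Y}(\varepsilon_j\delta_j)_{j\le n}\big\|\le4\sqrt{\pi k'}\le\frac{\kappa^2\pi\sqrt n}8 .
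\]
So with probability at least $\frac12$, at most $p$ indices are selected and $\sum_j\delta_j|y_j|\ge\kappa^2\pi\sqrt n/2$ for all unit $y\in\mathcal Y$. Complete the selected set uniformly at random to size $p$. We conclude that at least half of the sets $J\subset[n]$ of size $p$ satisfy
\begin{equation}\label{eq:J}
\norm{y_J}\ge\norm{y_J}_1/\sqrt p\ge c\sqrt{p/n}\,\norm y\qquad\text{for all }y\in\mathcal Y .
\end{equation}

\medskip\noindent\emph{Step 3: reduction to a small isotropic matrix.} Let $r:=m-n+p$, and let $W_J$ denote the rows of $W$ indexed by $J$. For each $J$, choose $V_J\in\R^{m\times r}$ with orthonormal columns in $\ker W_{J^c}$, as a measurable function of $W_{J^c}$. Define
\[
H_J:=W_JV_J,\qquad\rho_J:=\sqrt{ns/h}\,\|\Lambda^{-1/2}V_J\| .
\]
Given $Z_{J^c}$, the matrix $H_J$ is a $p\times r$ section of $Z_J$, and $|p-r|+1=h$.

Since $H_J^\top y_J=V_J^\top W^\top y$, \eqref{eq:subspace} gives $\|H_J^\top y_J\|\le\epsilon\rho_Jh\norm y/\sqrt n$ for $y\in\mathcal Y$. If \eqref{eq:J} holds, the vectors $y_J$ form a space of dimension $k'=p-\min(p,r)+1$, and therefore $\smin(H_J)\le C\epsilon\rho_Jh/\sqrt p$. Averaging over $J$,
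\begin{equation}\label{eq:reduce}
\P(\mathcal E)\le2\max_J\P\left(\smin(H_J)\le C\epsilon\rho_Jh/\sqrt p\right)+Ce^{-cn}.
\end{equation}
To control $\rho_J$, apply Lemma~\ref{lem:bottom}(1) to $W_{J^c}$ with $B=\Lambda^{-1}$, and note that $V_JV_J^\top\preceq R_L$. This gives $\P(\rho_J^2>CL/h)\le2e^{-L}$ for all $L\ge Ch$. Consequently,
\begin{equation}\label{eq:rho}
\P(\rho_J>C)\le2e^{-h}\qquad\text{and}\qquad\E\rho_J^h\le C^h .
\end{equation}

\medskip\noindent\emph{Step 4: part 1.} We may assume that $h$ is large. By \eqref{eq:reduce} and \eqref{eq:rho}, it suffices to choose $p\asymp h$ so that $\smin(H_J)\ge c\sqrt h$ with probability at least $1-Ce^{-ch}$. Let $\eta$ be a small constant. If $m>n$, then $k'=1$, and we take $p=\lfloor\eta h\rfloor$ and apply (F2).

If $m<n$, take $p=C_0h$. Split $H_J$ into its first $r$ rows $H'$ and its last $h-1$ rows $H''$. Let $L:=\eta h$, and form $R_L$ from the square section $H'$. By Lemma~\ref{lem:bottom}(1), $\tr R_L\le CL$ with probability at least $1-2e^{-L}$. The unit vectors with $\norm{H'v}^2\le L^2/r$ satisfy $v^\top R_L^{-1}v\le2$, so they form a set of width at most $\sqrt{2\tr R_L}\le C\sqrt{\eta h}$. By (F3), applied conditionally on $H'$, they all satisfy $\norm{H''v}\ge\sqrt{h-1}/2$ with probability at least $1-2e^{-ch}$. Then $\smin(H_J)^2\ge\min(L^2/r,(h-1)/4)\ge ch$.

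\medskip\noindent\emph{Step 5: part 2.} Take $p=C_0h$. We use the two lemmas of the next subsection, with $n-p$ in place of $n$. By Lemma~\ref{lem:arith}, outside an event of probability $Ce^{-cn}$ determined by $Z_{J^c}$, the matrix $UV_J$ satisfies the hypothesis of Lemma~\ref{lem:small}. Since $\rho_J$ is also determined by $Z_{J^c}$, \eqref{eq:reduce} and \eqref{eq:rho} give
\[
\P(\mathcal E)\le2(C\epsilon)^h\max_J\E\rho_J^h+Ce^{-cn}\le(C\epsilon)^h+Ce^{-cn}.
\]

\medskip\noindent\emph{Step 6: the case $h>c_0n$.} We have $\smin(W\Lambda^{1/2})\ge\sqrt s\,\smin(W)$ and $h\le\max(n,m)$. Both parts therefore follow if $\smin(W)^2\ge c\max(n,m)$ with probability at least $1-Ce^{-c\max(n,m)}$. If $\min(n,m)\le c\max(n,m)$, this is (F2). Otherwise, shorten the longer side of $W$ until the two dimensions differ by $h'-1$, where $h':=\lfloor c_0\min(n,m)\rfloor$. This produces a section, with $m'$ columns say, and can only decrease $\smin$. The required bound follows from Step 4 with $\Lambda=I$ and $s=h'/m'$. \qed

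\subsection{Auxiliary Lemmas for Independent Coordinates}

Throughout this subsection Assumption~\ref{a2} is in force. Let $z'$ be an independent copy of $z$, put $\bar z:=z-z'$, and define
\[
\psi_j(\theta):=1-|\E e^{\ii\theta z_j}|^2=\E\left[1-\cos\theta\bar z_j\right],\qquad\psi(v):=\sum_{j\le d}\psi_j(v_j).
\]
Then $|\E e^{\ii\ip{z,v}}|\le e^{-\psi(v)/2}$ and $\psi(v)\le\norm v^2$. The function $\sqrt\psi$ is subadditive, since $\psi(v)=\frac12\sum_j\E|e^{\ii v_j\bar z_j}-1|^2$. The fourth moments are bounded, so there is a constant $\theta_0\in(0,1)$ with $\psi_j(\theta)\ge\theta^2/2$ for $|\theta|\le\theta_0$.

The next lemma says that the kernel has no arithmetic structure. It follows the least common denominator method of \citet{rv08,rv09}, with a functional like that of \citet{ltv21}. To work inside an arbitrary subspace, we count structured vectors by the Brascamp--Lieb inequality; see \citet{rv15} for a related use of that inequality.

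\begin{lemma}\label{lem:arith}
There are constants $\alpha,c_2>0$ with the following property. Let $E\subset\R^d$ be a fixed subspace of dimension $m=n+r$, where $1\le r\le n$. With probability at least $1-Ce^{-cn}$, all $v\in E\cap\ker Z$ satisfy
\begin{equation}\label{eq:arith}
\psi(v)\ge\alpha^2\min(\norm v^2,n)\qquad\text{whenever}\quad\norm v\le\sqrt n\,e^{c_2n/r}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Let $\Pi$ be the orthogonal projection onto $E$, and let $\omega_j:=\Pi_{jj}\in[0,1]$, so that $\sum_j\omega_j=m$.

\medskip\noindent\emph{Short vectors.} Let $\mathcal T$ be the set of unit $v\in E$ such that $\norm{v_{I^c}}\le\kappa$ for some $I$ with $|I|\le\kappa^4n$. Since $\E\norm{\Pi g}_4^4=3\sum_j\omega_j^2\le3m$, the width of $\mathcal T$ is at most
\[
\kappa\,\E\norm{\Pi g}+(\kappa^4n)^{1/4}\,\E\norm{\Pi g}_4\le C\kappa\sqrt n .
\]
For a small constant $\kappa$, (F3) shows that $\ker Z$ misses $\mathcal T$ with probability at least $1-2e^{-cn}$. Let $b:=\theta_0\kappa^2$. A vector of norm at most $b\sqrt n$ has at most $\kappa^4n$ coordinates of size above $\theta_0$. So on this event,
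\begin{equation}\label{eq:short}
\psi(v)\ge\kappa^2\norm v^2/2\ge b^2\norm v^2\qquad\text{for all }v\in E\cap\ker Z\text{ with }\norm v\le b\sqrt n .
\end{equation}

\medskip\noindent\emph{Long vectors.} Let $\alpha<b^2$ be small, and put $c_2:=\alpha^2/4$. Until the last line of the proof, constants do not depend on $\alpha$. Suppose that \eqref{eq:short} holds and \eqref{eq:arith} fails. Take a shortest $v\in E\cap\ker Z$ with $\norm v\ge b\sqrt n$ and $\psi(v)\le\alpha^2n$. Writing $\hat v:=v/\norm v$, we have
\begin{equation}\label{eq:level}
\psi(v)\le\alpha^2n,\qquad\psi(\theta\hat v)\ge\min(b^2\theta^2,\alpha^2n)\quad\text{for all }|\theta|\le\norm v .
\end{equation}
Let $\mathcal B_\rho$ be the deterministic set of $v\in E$ that satisfy \eqref{eq:level} and $\rho\sqrt n\le\norm v\le2\rho\sqrt n$. Then $\ker Z$ meets $\mathcal B_\rho$ for one of the at most $Cn$ values $\rho\in\{b,2b,4b,\dots\}$ with $\rho\le e^{c_2n/r}$. Fix such a $\rho$, and let $\mathcal N$ be a maximal $\alpha\sqrt n$-separated subset of $\mathcal B_\rho$.

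We first bound $|\mathcal N|$. The balls in $E$ of radius $\alpha\sqrt n/2$ around its points are disjoint, and each has volume at least $(c\alpha)^m$. On these balls $\norm v^2/\rho^2+\psi(v)/\alpha^2\le12n$. For $\omega_j>0$, let $u_j$ be the normalized $j$'th column of $\Pi$. Then $\sum_j\omega_ju_ju_j^\top=\Pi$, and $v_j=\sqrt{\omega_j}\ip{v,u_j}$ for $v\in E$. For such a decomposition, the geometric Brascamp--Lieb inequality \citep{ball89} states that $\int_E\prod_jf_j(\ip{v,u_j})^{\omega_j}dv\le\prod_j(\int_\R f_j)^{\omega_j}$ for all measurable $f_j\ge0$. Therefore
\[
|\mathcal N|\,(c\alpha)^me^{-12n}\le\int_Ee^{-\norm v^2/\rho^2-\psi(v)/\alpha^2}dv\le\prod_{j:\,\omega_j>0}\left(\int_\R\exp\Big(-\frac{t^2}{\rho^2}-\frac{\psi_j(\sqrt{\omega_j}\,t)}{\omega_j\alpha^2}\Big)dt\right)^{\omega_j}.
\]
We have $\P(1\le|\bar z_j|\le C)\ge c$. By Jensen's inequality, it suffices to bound the last integral with $\psi_j(\theta)$ replaced by $c(1-\cos x\theta)$, uniformly over $x\in[1,C]$. The integrand is then $e^{-t^2/\rho^2}$ times a periodic function, whose period is at least $c$ and whose integral over one period is at most $C\alpha$. So the integral is at most $C\alpha(1+\rho)\le C\alpha\rho$. Hence $|\mathcal N|\le(C\rho)^m$.

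Now fix $v\in\mathcal N$ and put $\delta:=\alpha/\rho$. With a scalar Gaussian $g$, \eqref{eq:level} gives
\[
\E e^{-\ip{z,\hat v}^2/(2\delta^2)}\le\E e^{-\psi(g\hat v/\delta)/2}\le\frac\delta b+e^{-\alpha^2n/2}+\P(|g|>\alpha\sqrt n)\le C\delta ,
\]
where we used that $\rho\le e^{\alpha^2n/4}$ and that $n$ is large. By (F2) we may assume that $\norm{Z\Pi}\le C\sqrt n$. If $\ker Z$ meets $\mathcal B_\rho$, then some $v\in\mathcal N$ has $\norm{Z\hat v}\le C\delta\sqrt n$. By independence of the rows and Markov's inequality, this has probability at most
\[
(C\rho)^{n+r}(C\alpha/\rho)^n\le(C\alpha)^n\rho^r\le e^{-n}
\]
for $\alpha$ small enough. A union bound over $\rho$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Let $p=C_0h$ with a constant $C_0\ge4$, let $|p-r|+1=h$, and let $h\le c_0n$ with $c_0$ small enough. Let $V\in\R^{d\times r}$ be fixed, with orthonormal columns, and suppose that \eqref{eq:arith} holds on its range. Let $H:=Z'V$, where $Z'$ consists of $p$ independent copies of $z^\top$. Then for all $\delta>0$,
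\[
\P\left(\smin(H)\le\delta\sqrt p\right)\le(C\delta)^h+e^{-cn}.
\]
\end{lemma}
\begin{proof}
We begin with a bound on the complex Laplace transform. Let $x,\theta\in\R$ and write $\psi_j=\psi_j(\theta)\le1$. By $e^y\ge1+y$ and the Cauchy--Schwarz inequality,
\[
\E\big[e^{x(z_j+z_j')}(1-\cos\theta\bar z_j)\big]\ge\psi_j-2|x|\sqrt{\psi_j}\ge\psi_j/2-2x^2 .
\]
Hence
\[
|\E e^{(x+\ii\theta)z_j}|^2\le(\E e^{xz_j})^2+2x^2-\psi_j/2\le e^{C_2x^2}-\psi_j/2\le e^{2C_2x^2}(1-\psi_j/2).
\]
Multiply over all entries of $Z'$, and apply \eqref{eq:arith} to each row. For real matrices $\Xi,\Theta$ of the same shape as $H$, with $\norm\Theta_F\le\sqrt n\,e^{c_2n/r}$, we obtain
\begin{equation}\label{eq:laplace}
\big|\E e^{\ip{H,\Xi}+\ii\ip{H,\Theta}}\big|\le\exp\Big(C_2\norm\Xi_F^2-\frac{\alpha^2}4\min(\norm\Theta_F^2,n)\Big).
\end{equation}
This property is invariant under transposition, and it is all that we use from now on. So we may assume that $H$ is $a\times b$ with $a-b+1=h$, $a\le2p$ and $b-1\ge p/2$.

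Let $\delta_0:=e^{-c_3n/p}$ with $c_3$ a small constant, and suppose that $\delta_0\le\delta\le1$. Fix a unit $v\in\R^b$. Average \eqref{eq:laplace} over $\Theta=gv^\top/\delta$ with $g\in\R^a$, and over an independent $\Xi$ with i.i.d.\ $\mathcal N(0,\nu)$ entries, where $\nu:=1/(4C_2p)$. When $\norm g\le\sqrt n$, the matrix $\Theta$ is in the allowed range. Otherwise we use the trivial bound $\exp(C_2\norm\Xi_F^2)$. Since $\E\exp(C_2\norm\Xi_F^2)\le C^p$,
\begin{equation}\label{eq:weighted}
\E\exp\Big(\frac\nu2\norm H_F^2-\frac{\norm{Hv}^2}{2\delta^2}\Big)\le C^p\Big[(C\delta)^a+e^{-\alpha^2n/4}+\P(\norm g>\sqrt n)\Big]\le C^p\delta^a .
\end{equation}
The last step uses $a\le n/4$ and $\delta^a\ge e^{-2c_3n}$.

Now let $v$ be uniform on the unit sphere of $\R^b$. Suppose that $\smin(H)\le\delta\sqrt p$, with singular vector $v_0$. The cap $\{\norm{v-v_0}\le c\delta\}$ has measure at least $\frac12(c\delta/2)^{b-1}$ \citep[Lemma 2.3]{ball97}. On this cap, the component of $v$ orthogonal to $v_0$ is rotation invariant. So for small $c$, the mean of $\norm{Hv}^2$ on the cap is at most
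\[
\delta^2p+\frac{c^2\delta^2}{b-1}\norm H_F^2\le\delta^2\left(p+\nu\norm H_F^2\right).
\]
By Jensen's inequality, the exponential in \eqref{eq:weighted} has average at least $\frac12(c\delta/2)^{b-1}e^{-p/2}$ over $v$. Markov's inequality now gives
\[
\P\left(\smin(H)\le\delta\sqrt p\right)\le C^p\delta^{a-b+1}\le(C\delta)^h .
\]
For $\delta>1$ the claim is trivial. For $\delta<\delta_0$ the probability is at most $(C\delta_0)^h=C^he^{-c_3n/C_0}$, which is at most $e^{-cn}$ when $c_0$ is small enough.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak(2015)]{ad15} R.~Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.}, 20, 2015.

\bibitem[Ball(1989)]{ball89} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, 1989.

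\bibitem[Ball(1997)]{ball97} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publ. 31, 1997.

\bibitem[Bartlett et~al.(2020)]{bllt20} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.

\bibitem[Barzilai and Shamir(2024a)]{bs24a} D.~Barzilai and O.~Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754, 2024.

\bibitem[Barzilai and Shamir(2024b)]{bs24b} D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. In \emph{ICML}, 2024.

\bibitem[Batson et~al.(2012)]{bss12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41,  2012.

\bibitem[Cheng and Montanari(2024)]{cm24} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.

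\bibitem[Cohen et~al.(2016)]{cnw16} M.~Cohen, J.~Nelson and D.~Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.

\bibitem[Fan et~al.(2026)]{fmpw26} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

\bibitem[Knowles and Yin(2017)]{ky17} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, 169, 2017.

\bibitem[Koltchinskii and Lounici(2017)]{kl17} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.

\bibitem[Letwin and Polavarapu(2026)]{lp26} B.~Letwin and A.~R.~Polavarapu. On the smallest singular value of the product of random and deterministic matrices. arXiv:2607.06785, 2026.

\bibitem[Liaw et~al.(2017)]{lmpv17} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 2017.

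\bibitem[Livshyts et~al.(2021)]{ltv21} G.~Livshyts, K.~Tikhomirov and R.~Vershynin. The smallest singular value of inhomogeneous square random matrices. \emph{Ann. Probab.}, 49, 2021.

\bibitem[Ma and Misiakiewicz(2026)]{mm26} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem[Nguyen(2018)]{ng18} H.~Nguyen. Random matrices: overcrowding estimates for the spectrum. \emph{J. Funct. Anal.}, 275, 2018.

\bibitem[Polavarapu and Fernandez(2026)]{pf26} A.~R.~Polavarapu and M.~Fernandez. Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722, 2026.

\bibitem[Rudelson and Vershynin(2008)]{rv08} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218, 2008.

\bibitem[Rudelson and Vershynin(2009)]{rv09} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62, 2009.

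\bibitem[Rudelson and Vershynin(2013)]{rv13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Rudelson and Vershynin(2015)]{rv15} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.

\bibitem[Shi et~al.(2026)]{syy26} Y.~Shi, K.~Yu and T.~Yu. The smallest singular value of products of random combinatorial and deterministic matrices. arXiv:2610.38588, 2026.

\bibitem[Srivastava and Vershynin(2013)]{sv13} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.

\bibitem[Szarek(1991)]{sz91} S.~Szarek. Condition numbers of random matrices. \emph{J. Complexity}, 7, 1991.

\bibitem[Vershynin(2018)]{v18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

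\bibitem[Wei(2017)]{wei17} F.~Wei. Upper bound for intermediate singular values of random matrices. \emph{J. Math. Anal. Appl.}, 445, 2017.

\bibitem[Yang(2017)]{yang17} F.~Yang. The smallest singular value of deformed random rectangular matrices. arXiv:1702.04050, 2017.

\end{thebibliography}

\end{document}
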